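# Keeping Up With Your Own Team: Minimax Rates for Opponent Imitation under Changing Ally Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An opponent imitator trained alongside the allies' policy chases a moving target, even when the opponents are fixed. Bui, Mai and Nguyen (2023) bound the movement of its objective by $O(\sqrt\epsilon)$ when the policy moves by $\epsilon$ in KL divergence. We determine how closely an imitator learned from samples can follow.

We study finite games with discount $\gamma\ge1/2$, a tabular local imitator with $D$ entries, and $B\le D$ episodes per round. We assume $r=(D/B)\sqrt{\epsilon/(1-\gamma)}\le1$. For runs above a minimum length, and exceeding it by at most an exponential factor in the number of allies, we find the minimax average excess loss. (i) Under a per-round KL constraint it is $\Theta(r^{2/3})$, even if the learner knows the policies and sees all states and actions. (ii) Under hard per-agent ratio clipping it is $\Theta(r^{2/3})$ without the policies, $r^{3/4}$ with the policies and local data, and $r$ with the policies and complete episodes. The last two rates are tight up to logarithmic factors. The exponent of $\epsilon$ is thus $1/3$, $3/8$ or $1/2$.

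## 1 Introduction

Multi-agent reinforcement learning (MARL) methods such as MAPPO (Yu et al. 2022) train a team through many small policy updates. Bui, Mai and Nguyen (2023) add an imitator to this loop. Their algorithm, IMAX-PPO, predicts the next states of nearby enemies from an ally's observation and action, and passes the prediction to the actor. The best local prediction averages over hidden states and teammates' actions, so it can change with every update.

Their theory compares two ally policies within KL divergence $\epsilon$ at every state. For bounded Q-functions, the optimal imitation objectives differ by $O(\sqrt\epsilon)$. They infer that the imitator follows the team at a square-root rate. This comparison concerns exact expectations, whereas a real imitator has few fresh episodes and must reuse stale ones. Can it attain the square-root rate, and can it do better?

Existing lower bounds for learning under drift do not answer this question, because they hide the drift from the learner. Here the game is fixed, and the trainer knows the only object that moves.

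We answer the question for tabular imitators with at least as many entries as there are episodes per round, under the parameter conditions (A) and (B) below.

*First*, we show that under a per-round KL constraint the optimal exponent of $\epsilon$ is $1/3$. Knowing the policies and seeing every hidden variable does not improve it.

*Second*, we show that under hard ratio clipping the same information gives the exponent $1/2$, and that no learner does better.

*Third*, we find an intermediate exponent, $3/8$, for a learner that knows the clipped policies but stores only local data.

*Finally*, we make the lower bounds persist for exponentially many rounds in the number of allies, using policies of polynomial size. Our upper bounds allow the policy to react to earlier data and earlier imitators.

## 2 Related Work

**Opponent imitation and replay in MARL.** The objective of Bui, Mai and Nguyen adapts IQ-Learn (Garg et al. 2021). Tesauro (2003) conditions value functions on estimates of the other agents' policies. Foerster et al. (2017) stabilize replay with importance weights, or with a fingerprint such as the iteration number, and compare the two empirically. Our results separate the iteration number, the policy tables and the importance weights by polynomial factors. Dann, Mansour and Mohri (2026) learn a simulator along a sequence of policies and compete with the best fixed kernel. Our local target moves.

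**Learning under drift.** Cube-root rates go back to Barve and Long (1996). The closest result is due to Mazzetto and Upfal (2023): a distribution on $k$ points that drifts by $\Delta$ per sample has minimax total-variation error $\Theta((k\Delta)^{1/3})$. Brock and Nagler (2026) give fast rates for weighted risk minimization. Our Propositions 4(a) and 5 transfer the classical rate to games and logarithmic loss, and that exponent is not new. The new results concern learners that know the cause of the drift.

**Estimation techniques.** Estimating successive differences is the idea behind SARAH (Nguyen et al. 2017), STORM (Cutkosky and Orabona 2019) and dynamic estimation (Dharangutte and Musco 2021; Gokhale, Khodak and Silwal 2026). For a linear functional it gives squared error linear in the step length. Proposition 6 borrows this idea, and Proposition 3 shows that its gain is impossible for the imitation loss under a KL constraint alone. Proposition 7 combines Maurey's sampling argument (Pisier 1981) with a partition, in the spirit of Makovoz (1996), and then with Bayesian mixing (Yang and Barron 1999).

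## 3 Competitive Multi-Agent Setting with a Changing Team

Consider a finite game with $n$ allies. Ally $i$ sees $o_i=o_i(S)$ and acts independently according to $\pi_i(\cdot\mid o_i)$. We write $\Pi$ for the joint policy, and $d$ for a bound on the total number of entries in the tables $\pi_i$. The fixed enemy policy is absorbed into an unknown kernel $P(S'\mid S,A)$.

An episode stops with probability $1-\gamma$ after each transition. Its length $L$ is independent of the play and has mean $H=1/(1-\gamma)$. We denote the law of an episode by $p_\Pi$.

We follow the imitator of ally 1. Each transition has a *context* $x=(o_1,a_1)\in\mathcal X$ and a *label* $y=y(S,S')\in\mathcal Y$, which describes the enemies' move. We assume $|\mathcal X|,|\mathcal Y|\ge2$ and put $D=|\mathcal X||\mathcal Y|$. Let $Z$ be the pair $(x,y)$ of the last transition. Its law $\rho_\Pi$ is the normalized discounted occupancy measure.

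**The imitation objective.** We use the local form of the objective in the stability analysis of Bui, Mai and Nguyen:

$$\Phi(\Pi\mid Q)=\mathbb E\big[Q(y\mid x)-\gamma V(o_1')\big]-(1-\gamma)\,\mathbb E\,V(o_1^0),\qquad V(o)=\sum_a\pi_1(a\mid o)\ln\sum_ye^{Q(y\mid o,a)}.$$

The first expectation is over the last transition, $o_1'$ is the next observation, and $o_1^0$ is the initial one. The imitator is $q(y\mid x)\propto e^{Q(y\mid x)}$. A standard telescoping identifies its excess loss.

**Proposition 1.** *The gap $G(\Pi,q)=\sup_{Q'}\Phi(\Pi\mid Q')-\Phi(\Pi\mid Q)$ equals $\mathbb E_{x\sim\rho_\Pi}\mathrm{KL}\big(\rho_\Pi(\cdot\mid x)\,\|\,q(\cdot\mid x)\big)$.*

All proofs are given in Appendix A.

**Joint training.** In round $t=1,\dots,2T$, the allies adopt a policy $\Pi_t$ and play $B$ independent episodes. The learner then outputs an imitator $q_t$. The schedule $(\Pi_t)$ may depend on the game and on the entire past. If predictions are fed to the actor, $\Pi_t$ is the resulting distribution of actions given observations. We write $p_t,\rho_t$ for $p_{\Pi_t},\rho_{\Pi_t}$. The *risk* is the average gap after a warm-up:

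$$\frac1T\sum_{t=T+1}^{2T}\mathbb E\,G(\Pi_t,q_t).$$

Put $\delta=\sqrt{\epsilon/n}$. We consider two constraints on the schedule.

- It is *KL-bounded* if, at every state, both KL divergences between $\Pi_t$ and $\Pi_{t-1}$ are at most $\epsilon$.
- It is *clipped* if all action probabilities are positive and each changes by a factor in $[e^{-\delta},e^{\delta}]$ per round.

Clipped schedules are KL-bounded (Lemma 8). Clipping here is a hard constraint, which the PPO objective only encourages.

Every learner sees the *local data*: the pairs $(x,y)$ of each episode, with its round number. It may also be given the *policies* $\Pi_1,\dots,\Pi_t$, or the *complete episodes* with all states, observations and actions, or both. It knows the numerical parameters above.

Set

$$v=\sqrt{\epsilon H}=\delta\sqrt{nH},\qquad r=\frac{Dv}{B},\qquad \ell_0=\ln\frac{eB}{v},\qquad \ell=\ell_0+\ln d.$$

Throughout, $c$ and $C$ denote positive absolute constants, and we assume

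$$\gamma\ge\tfrac12,\qquad B\le D,\qquad 0<r\le1.\tag{A}$$

In particular $\delta\le v\le r\le1$.

## 4 Limits of Opponent Behavior Prediction

Our lower bounds concern runs whose length satisfies

$$C_0\le T\delta\le e^{n/C_0},\tag{B}$$

where $C_0$ is a sufficiently large absolute constant. This also forces $n$ to exceed a large constant.

**Theorem 2.** *Assume (A), (B) and $d\ge C_0n(D+\epsilon^{-1/2})$. Up to absolute constant factors, the minimax risk over games and schedules is as follows.*

| Information beyond local data | KL-bounded | Clipped |
|---|---|---|
| None | $r^{2/3}$ | $r^{2/3}$ |
| Complete episodes | $r^{2/3}$ | $r^{2/3}$ |
| Policies | $r^{2/3}$ | between $r^{3/4}$ and $(r\ell^2)^{3/4}$ |
| Both | $r^{2/3}$ | between $r$ and $r\ell_0$ |

The theorem combines Propositions 3–7. Since $r$ is proportional to $\sqrt\epsilon$, the square-root exponent is attained in one of the eight cases and exceeded in none. A replay buffer of local tuples, as in IMAX-PPO, supplies the data of the first row.

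### 4.1 KL-Bounded Updates

**Proposition 3.** *Assume (A) and (B). For every learner with policies and complete episodes, there are a game and a deterministic KL-bounded schedule with risk at least $cr^{2/3}$.*

A KL constraint lets rare actions change quickly. In our game, a rare action starts an encounter whose outcome depends on the joint action. The team keeps moving to joint actions about which the old episodes say little.

### 4.2 Clipped Updates

**Proposition 4.** *Assume (A) and (B). For every learner, there are a game and a deterministic clipped schedule with risk at least*

- *(a) $cr^{2/3}$, if the learner has complete episodes but no policies;*
- *(b) $cr^{3/4}$, if it has the policies but only local data;*
- *(c) $cr$, if it has both.*

All these games have $O(n(D+\epsilon^{-1/2}))$ policy entries. Except in (a), the learner may even be told the future schedule.

The exponent in (b) has a short explanation. The team needs about $1/v$ rounds to reach an unfamiliar part of policy space. In that time it can make $J$ excursions of normalized size $1/J$ in orthogonal directions. A fixed game can respond to each direction with strength $J^{-1/2}$, so the squared signal is $J^{-3}$. The noise variance within one excursion is $rJ$. The two balance at $J=r^{-1/4}$.

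## 5 Imitators That Attain the Limits

The following guarantees assume only (A) and hold for every game, with adaptive schedules.

### 5.1 Replay from a Window

In round $t$, take the $N=wB$ episodes of rounds $t_0=t-w+1,\dots,t$, and give each a weight in $[0,2]$. Let $N_z$ be the total weight of the episodes with $Z=z$. Output

$$q_t(y\mid x)\propto N_{x,y}+1.\tag{1}$$

**Proposition 5.** *With unit weights and $w=\lceil r^{1/3}/v\rceil$, every KL-bounded schedule satisfies $\mathbb E\,G(\Pi_t,q_t)\le Cr^{2/3}$ for all $t\ge w$.*

### 5.2 Replay with Consecutive Ratios

Give an episode $\tau$ of round $s$ the weight

$$1+(s-t_0)\Big(1-\frac{p_{s-1}(\tau)}{p_s(\tau)}\Big),\quad\text{truncated to }[0,2].\tag{2}$$

The kernel cancels from the ratio, so the policies and the complete episode determine it.

**Proposition 6.** *With weights (2) and $w=\max\{1,\lfloor1/(4v\ell_0)\rfloor\}$, every clipped schedule satisfies $\mathbb E\,G(\Pi_t,q_t)\le Cr\ell_0$ for all $t\ge w$.*

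### 5.3 Imitation with Local Data and Known Policies

Without the teammates' actions, the learner cannot compute (2). It can still regress the local data on the policy tables. We show that a regularized logarithm of $\rho_\Pi(z)$ has a gradient with small $\ell_1$ norm and small total variation along the schedule. One sparse description of this gradient then serves many blocks of rounds.

**Proposition 7.** *If $T\ge1/v$, there is a learner using only local data and policies whose risk on every clipped schedule is at most $C(r\ell^2)^{3/4}$.*

## 6 Conclusion

Under (A) and (B), we determined the exponents at which a local opponent imitator can follow a learning team. The square-root rate requires ratio clipping, known policies and complete episodes together, and it cannot be improved.

Our results concern the imitation loss of memoryless tabular predictors, and they make no claim about win rates. Two entries of the table have logarithmic gaps. The learner of Proposition 7 mixes exponentially many predictors, and we leave an efficient version open.

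## Appendix A: Missing Proofs

### A.1 Proof of Proposition 1

For the last transition, the geometric law of $L$ gives

$$\mathbb EV(o_1)=(1-\gamma)\mathbb EV(o_1^0)+\gamma\mathbb EV(o_1').$$

Hence $\Phi(\Pi\mid Q)=\mathbb E[Q(y\mid x)-V(o_1)]=\mathbb E\ln q(y\mid x)$. The supremum over $Q$ is $\mathbb E\ln\rho_\Pi(y\mid x)$, and subtraction gives the claim. ∎

### A.2 A Moment Bound

Given a policy $\Pi$ and numbers $u_i(o,a)\in[-1,1]$, let $\bar u_i(o)=\sum_a\pi_i(a\mid o)u_i(o,a)$. Let $\Gamma_u$ be the sum of $u_i(o_i,a_i)-\bar u_i(o_i)$ over all $nL$ decisions of an episode. Expectations in the next lemma are under $p_\Pi$.

**Lemma 8.**

*(a) $\mathbb Ee^{L/(2H)}\le2$ and $\mathbb Ee^{|\Gamma_u|/\sqrt{nH}}\le4$.*

*(b) Suppose $|\ln(\pi_i'/\pi_i)|\le\delta'$ everywhere. Then each ally's KL divergence is at most $\delta'^2/2$. If also $v'=\delta'\sqrt{nH}\le1$, then $U=\ln(p_{\Pi'}/p_\Pi)$ satisfies $\mathbb Ee^{|U|/(2v')}\le3$.*

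*Proof.* (a) We have $\mathbb Ee^{L/(2H)}=[1-H(1-e^{-1/(2H)})]^{-1}\le2$. Applying Hoeffding's lemma to each decision gives $\mathbb E[e^{\lambda\Gamma_u}\mid L]\le e^{\lambda^2nL/2}$. Take $\lambda=\pm1/\sqrt{nH}$.

(b) Put $u_i=\ln(\pi'_i/\pi_i)/\delta'$. Hoeffding's lemma gives $1\le\exp(\delta'\bar u_i+\delta'^2/2)$, and $-\delta'\bar u_i$ is the KL divergence. Therefore $|U|\le\delta'|\Gamma_u|+nL\delta'^2/2$, so $|U|/v'\le|\Gamma_u|/\sqrt{nH}+L/(2H)$. Cauchy–Schwarz and (a) give the bound $\sqrt8<3$. ∎

### A.3 The Hard Games

**A common template.** Ally 1 has a single action. Reserve one context as *blank*. Choose

$$K=(|\mathcal X|-1)\lfloor|\mathcal Y|/2\rfloor\ge D/6$$

*cells* $(x_k,y_k^+,y_k^-)$ such that the $2K$ pairs $(x_k,y_k^\pm)$ are distinct and no $x_k$ is blank. The initial state contains a uniformly random cell index $k$.

An episode starts with an *opening*, during which the context is blank and the label is constant. The last transition of the opening draws a sign $\xi$ and stores it in the state. Afterwards an enemy alternately leaves home and returns. A departure has context $x_k$ and label $y_k^\xi$. A return has the blank context and the constant label.

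In every construction, $(k,\xi)$ is independent of the length of the opening. The probability $\zeta$ that an episode outlasts the opening is the same in all rounds. Teammates have a single observation unless stated otherwise, and unused teammates have a single action.

Let $\mu_{t,k}$ be the mean of $\xi$ given $k$ in round $t$. Since $L$ is memoryless,

$$\rho_t(x_k,y_k^\pm)=\frac{\zeta}{K(1+\gamma)}\cdot\frac{1\pm\mu_{t,k}}2.$$

Let $\hat\mu_{t,k}$ be the mean sign under $q_t(\cdot\mid x_k)$ conditioned on $\{y_k^+,y_k^-\}$. The chain rule and Pinsker's inequality give

$$G(\Pi_t,q_t)\ge\frac{\zeta}{4K}\sum_k(\hat\mu_{t,k}-\mu_{t,k})^2.\tag{3}$$

**The prior.** Each construction has a finite parameter array $\sigma$. We draw its entries independently with density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2<10$.

We use the van Trees inequality (Gill and Levit 1995) in the following form. Let $a$ be a unit vector. Suppose the data have a smooth likelihood whose Fisher information in direction $a$ is at most $I$ for all $\sigma$. If $\mu(\sigma)$ is smooth and $\partial_a\mu\ge g\ge0$, then every estimator satisfies

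$$\mathbb E(\hat\mu-\mu(\sigma))^2\ge\frac{g^2}{10+I}.\tag{4}$$

All our likelihoods are products of positive affine functions of $\sigma$. A lower bound on the risk averaged over the prior holds for some fixed $\sigma$.

**Notation.** Let $m$ and $h$ be the largest odd integers not exceeding $(n-1)/3$ and $H$, respectively. Put $\nu=mh$. By (B), $m\ge n/4$, so $nH/12\le\nu\le nH$. An opening of exactly $h$ steps has $\zeta=\gamma^h\ge1/4$.

Let $\phi(x)=\min\{1,4\,\mathrm{dist}(x,\mathbb Z)\}$. This function vanishes at the integers and equals 1 on the middle half of each unit interval. It remains 4-Lipschitz if it is multiplied by a separate number from $[-1,1]$ on each unit interval.

**Clocks.** We need the team to keep reaching new situations. Suppose the opening ends by computing either an *address* $j$ or the symbol "void" from the teammates' actions. Let $\alpha_t(j)$ be the probability of address $j$ in round $t$. We call the opening and its schedule a *$W$-clock* if the following hold.

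- **(C1)** At least $cT/W$ of the blocks $\{iW,\dots,(i+1)W-1\}$ lie in $(T,2T]$ and have $\max_j\alpha_t(j)\ge c$ in each of their rounds. We call these rounds *good*.
- **(C2)** For every $j$ and every residue class modulo $W$, the sum of $\alpha_t(j)$ over the rounds $t\le2T$ in that class is at most $C$.

**Lemma 9.** *Assume (A) and (B).*

*(a) For $W=\lceil r^{1/3}/v\rceil$, there is a KL-bounded $W$-clock with $r^{2/3}/16\le\zeta\le r^{2/3}/4$.*

*(b) For every integer $W\in[60/v,120/v]$, there is a clipped $W$-clock that uses $2m$ teammates and lasts exactly $h$ steps.*

*Proof.* Divide the rounds into periods of length $R=MW$. In (a) take $M=\lceil16/(\delta W)\rceil$, and in (b) take $M=\lceil\sqrt\nu\rceil$. In both cases $M\ge8$ and $16/\delta\le R\le240/\delta$. By (B), the number $N_0$ of periods meeting $[1,2T]$ satisfies $4N_0\le e^{m/128}$. The address is a pair of independent readings, one slow and one fast.

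*The slow reading.* Choose a word $b^{(i)}\in\{\pm1\}^m$ for each period $i$, with pairwise inner products at most $m/4$. Random words have this property with positive probability, by Hoeffding's inequality and $N_0^2e^{-m/32}<1$.

In period $i$, a group of $m$ teammates plays independent signs with mean vector $\frac12\phi(t/R)b^{(i)}$. Their log-probabilities change by at most $4/R\le\delta/4$ per round. Let $a$ be their joint action at the last step of the opening. The slow reading is the least $i'$ with $\langle a,b^{(i')}\rangle\ge m/4$. If there is none, the address is void.

For $i'\ne i$, this inner product has mean at most $m/8$. It therefore reaches the threshold with probability at most $e^{-m/128}\le1/(4N_0)$. In the middle half of period $i$, the correct word has mean $m/2$ and misses the threshold with probability at most $e^{-m/32}\le1/(4N_0)$. In those rounds the slow reading is $i$ with probability at least $3/4$.

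*The fast reading.* It suffices to construct a reading $l$ whose law $f_t$ has two properties:

- $\max_lf_t(l)\ge c$ in every round;
- within one period, $f_t(l)$ sums to at most $C$ along each residue class modulo $W$.

Indeed, the middle half of a period contains at least $M/4$ full blocks, and $(T,2T]$ contains at least $T/(2R)$ full periods. This gives (C1). For an address $(i,l)$, period $i$ contributes at most $C$ to the sum in (C2), and each other period contributes at most $C/(4N_0)$.

*Case (a).* One further teammate plays "wait" with probability $1-p_*$, where $p_*=r^{2/3}/(4H)$. Otherwise it ends the opening by playing $l\in\mathbb Z_M$ with law

$$f_t(l)\propto\exp\big(-\mathrm{dist}(t/W,l)\big),$$

where distance is measured on the circle $\mathbb R/M\mathbb Z$. The normalizer lies in $[e^{-1/2},4]$. Along a residue class, $t/W$ moves in unit steps around this circle. Both properties follow.

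The logarithm of $f_t(l)$ changes by at most $2/W$ per round. By Lemma 8(b), this teammate contributes at most $2p_*/W^2\le\epsilon/2$ to either KL divergence. The slow group contributes less than $\epsilon/2$. Finally,

$$\zeta=\frac{\gamma p_*}{1-\gamma+\gamma p_*}\in[p_*H/4,\ p_*H].$$

*Case (b).* Another $m$ teammates play bits with mean $\vartheta_t=\frac14+\mathrm{dist}(t/R,\mathbb Z)$. Their log-probabilities change by at most $4/R\le\delta$ per round. The state accumulates the sum $\Sigma$ of their $\nu$ bits over the opening, and $l=\lfloor\Sigma/\sqrt\nu\rfloor$.

The variable $\Sigma/\sqrt\nu$ has mean $\sqrt\nu\,\vartheta_t$ and variance at most $1/4$. Chebyshev's inequality gives

$$\max_lf_t(l)\ge\frac14,\qquad f_t(l)\le\frac{C}{1+(\sqrt\nu\,\vartheta_t-l)^2}.$$

Along a residue class within one period, the means form two monotone sequences with spacing $\sqrt\nu/M\ge1/2$. The required sum is therefore bounded. ∎

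### A.4 Proof of Proposition 3

Take any $W$-clock and a number $0<\beta\le1/2$. Given address $j$ and cell $k$, let $\xi$ have mean $\beta\sigma_{j,k}$. Let it be fair when the address is void. Then

$$\mu_{t,k}=\beta\sum_j\alpha_t(j)\sigma_{j,k}.$$

Fix a good round $t$, an address $j$ with $\alpha_t(j)\ge c$, and a cell $k$. The derivative of $\mu_{t,k}$ in $\sigma_{j,k}$ is at least $c\beta$.

The schedule does not depend on $\sigma$. The likelihood of a complete episode depends on $\sigma_{j,k}$ only if the episode contains a draw of $\xi$ at $(j,k)$. In round $t'$ this has probability $\zeta\alpha_{t'}(j)/(\gamma K)$. Each such draw carries Fisher information at most $4\beta^2/3$. By (C2), $\sum_{t'}\alpha_{t'}(j)\le CW$, so the total information is at most $C\zeta\beta^2BW/K$.

Combining (3), (4) and (C1), the risk is at least

$$\frac{c\,\zeta\beta^2}{1+\zeta\beta^2BW/K}.\tag{5}$$

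Now use the clock of Lemma 9(a) with $\beta=1/2$. Since $BW/K\le12r^{-2/3}$, the bound (5) is at least $cr^{2/3}$. ∎

### A.5 Proof of Proposition 4

Parts (a) and (b) use a group of $m$ *voters*. They play signs during an opening of $h$ steps, and the game takes the majority of the $\nu$ votes.

Let $\psi(x)$ be the mean of this majority when each vote has mean $x/\sqrt\nu$. The function $\psi$ is odd. Writing $\nu=2j+1$ and conditioning on a tie among the other votes gives

$$\psi'(x)=\sqrt\nu\binom{2j}{j}4^{-j}(1-x^2/\nu)^j.$$

The standard bounds $(4j+1)^{-1/2}\le\binom{2j}j4^{-j}\le(2j+1)^{-1/2}$ imply $1/2\le\psi'\le1$ on $[-1/2,1/2]$.

Rounds are divided into *phases* of length $w$. A vote will have mean $u\beta\phi(t/w)/\sqrt\nu$, where $u\in[-1,1]$ depends only on the phase and the voter's observation. If $\beta\le1/2$, log-probabilities change by at most $8\beta/(w\sqrt\nu)$ per round. The voters' schedule is therefore clipped whenever

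$$\beta\le\min\{1/2,\ wv/28\}.\tag{6}$$

**Part (a).** Take $w=\lceil28r^{1/3}/v\rceil$ and $\beta=r^{1/3}/2$, which satisfy (6). During the opening the voters observe $k$ and use $u=\sigma_{\lfloor t/w\rfloor,k}$. Afterwards they see a blank observation and play fair signs. Let $\xi$ be the majority.

In the middle half of phase $j$, we have $\mu_{t,k}=\psi(\beta\sigma_{j,k})$, whose derivative is at least $\beta/2$. Only episodes of phase $j$ with cell $k$ carry information about $\sigma_{j,k}$. Each carries at most $4\beta^2/3$, even when every vote is seen. The total is at most $4\beta^2wB/(3K)\le C$.

By (B), these middle halves contain a constant fraction of $(T,2T]$. Thus (3) and (4) give risk at least $c\beta^2\ge cr^{2/3}$.

**Part (b).** Let $J$ be the power of two in $[r^{-1/4},2r^{-1/4})$, and set

$$w=\lceil60/(vJ)\rceil,\qquad W=Jw,\qquad\beta=1/(2J).$$

Then $W\in[60/v,120/v]$, $w\ge30$, and (6) holds. Run the clock of Lemma 9(b) alongside the voters. This uses $3m\le n-1$ teammates.

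Let $\Omega$ be a $J\times J$ Hadamard matrix, so its entries are signs and its columns are orthogonal. Put $\mathrm{col}(t)=\lfloor t/w\rfloor\bmod J$. The initial state also contains an independent uniform row index $\iota$, which only the voters observe. They use $u=\Omega_{\iota,\mathrm{col}(t)}$.

Given address $j$, row $\iota$ and cell $k$, let the mean of $\xi$ be $\sigma_{j,\iota,k}/2$ times the majority. Let $\xi$ be fair when the address is void. The schedule does not depend on $\sigma$, and

$$\mu_{t,k}=\frac{\psi(\beta\phi(t/w))}{2J}\sum_{j,\iota}\alpha_t(j)\,\Omega_{\iota,\mathrm{col}(t)}\,\sigma_{j,\iota,k}\in[-\tfrac12,\tfrac12].$$

The local data of an episode are a function of $(L,k,\xi)$, so we may reveal this triple to the learner. Its likelihood depends on $\sigma$ only through the factor $(1+\xi\mu_{t,k})/2$.

Fix a good round $t$ in the middle half of its phase. Such rounds form a constant fraction of $(T,2T]$, because each good block is a union of phases. Fix a cell $k$ and an address $j$ with $\alpha_t(j)\ge c$. Let $a$ be the unit vector with entries $a_{j,\iota,k}=\Omega_{\iota,\mathrm{col}(t)}/\sqrt J$ and all other entries zero. By orthogonality, for every round $t'$,

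$$\partial_a\mu_{t',k}=\frac{\psi(\beta\phi(t'/w))}{2\sqrt J}\,\alpha_{t'}(j)\,\mathbf 1\{\mathrm{col}(t')=\mathrm{col}(t)\}.$$

The derivative vanishes for the other cells. In particular $\partial_a\mu_{t,k}\ge cJ^{-3/2}$.

The rounds with a given column form $w$ residue classes modulo $W$. By (C2), the information in direction $a$ is at most

$$\frac{4B}{3K}\sum_{t'}(\partial_a\mu_{t',k})^2\le\frac{CBw}{KJ^3}\le\frac{C}{rJ^4}\le C.$$

Now (3) and (4) give risk at least $cJ^{-3}\ge cr^{3/4}$.

**Part (c).** Apply (5) to the clock of Lemma 9(b), with $W=\lceil60/v\rceil$ and $\beta=\sqrt r/2$. Here $\zeta\ge1/4$ and $BW/K\le C/r$, so the risk is at least $cr$. ∎

### A.6 Proof of Proposition 5

For nonnegative numbers, put

$$\mathrm{kl}(a,b)=a\ln(a/b)-a+b,\qquad\mathrm{ex}(a,b)=(a-4b)_++(b-4a)_+.$$

We use the elementary bounds

$$0\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}b,\qquad\mathrm{kl}(a,b+1)\le\mathrm{kl}(a,b)+1,\qquad\mathrm{ex}(a,b)\le\frac{2(a-b)^2}a.\tag{7}$$

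Order the $N$ episodes of the window. The *past* of an episode includes everything before it and the policy of its round. Let $\Lambda_z$ be the sum of the conditional means, given the past, of the contributions to $N_z$. Let $\lambda_z=N\rho_{t_0}(z)$, which is determined before the first episode.

**Lemma 10.** *If each weight lies in $[0,2]$ and is determined by its episode and the past, then the imitator (1) satisfies*

$$N\,\mathbb E\,G(\Pi_t,q_t)\le CD+2\,\mathbb E\sum_z\mathrm{kl}\big(N\rho_t(z),\Lambda_z+1\big)+C\,\mathbb E\sum_z\mathrm{ex}(\Lambda_z,\lambda_z).$$

*Proof.* The chain rule gives $NG(\Pi_t,q_t)\le\sum_z\mathrm{kl}(N\rho_t(z),N_z+1)$. Fix $z$, and write $a=N\rho_t(z)$, $b=N_z+1$ and $b'=\Lambda_z+1$. Expanding shows that

$$2\,\mathrm{kl}(a,b')+\frac{(b'-b)^2}b-\mathrm{kl}(a,b)=\mathrm{kl}(a,b'^2/b)\ge0.$$

It remains to show that $X=(b'-b)^2/b$ has mean at most $C+C\,\mathbb E\,\mathrm{ex}(\Lambda_z,\lambda_z)$. Three events cover all outcomes.

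*(i) $b<b'/4$.* Then $N_z<\Lambda_z/4$, so

$$X\le\Lambda_z^2\le Ce^{\Lambda_z/8}\le Ce^{\Lambda_z/4-N_z/2}.$$

Since $e^{-x/2}\le1-x/4$ on $[0,2]$, the last exponential is the final value of a supermartingale that starts at 1.

*(ii) $b\ge(\lambda_z+1)/32$.* Then $X\le32(N_z-\Lambda_z)^2/(\lambda_z+1)$. Let $\mathbb E_0$ denote expectation given the past of the first episode. Orthogonality of martingale increments gives

$$\mathbb E_0(N_z-\Lambda_z)^2\le2\,\mathbb E_0\Lambda_z\le8\lambda_z+2\,\mathbb E_0\,\mathrm{ex}(\Lambda_z,\lambda_z).$$

*(iii) $b'/4\le b<(\lambda_z+1)/32$.* Then $\Lambda_z<\lambda_z/8$, so $\mathrm{ex}(\Lambda_z,\lambda_z)\ge\lambda_z/2$. Hence $X\le9b\le1+2\,\mathrm{ex}(\Lambda_z,\lambda_z)$.

Adding the three contributions proves the lemma. ∎

With unit weights, $\Lambda_z=N\bar\rho(z)$, where $\bar\rho$ is the average of $\rho_s$ over the window. Put

$$V_z=\sum_{s=t_0+1}^t\Big(\sqrt{\rho_s(z)}-\sqrt{\rho_{s-1}(z)}\Big)^2.$$

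The chain rule gives $\mathrm{KL}(p_s\|p_{s-1})\le\epsilon H=v^2$. Squared Hellinger distance is at most KL divergence, so data processing gives $\sum_zV_z\le wv^2$.

For each $s$ in the window, Cauchy–Schwarz gives

$$|\rho_s(z)-\bar\rho(z)|\le\sum_{s'=t_0+1}^t|\rho_{s'}(z)-\rho_{s'-1}(z)|\le\sqrt{4w\bar\rho(z)V_z}.$$

Thus $\sum_z(\rho_s(z)-\bar\rho(z))^2/\bar\rho(z)\le4w^2v^2$, with the convention $0/0=0$. Apply this with $s=t$ and with $s=t_0$. By (7) and Lemma 10,

$$\mathbb E\,G(\Pi_t,q_t)\le C\Big(\frac D{wB}+w^2v^2\Big).$$

Since $1\le r^{1/3}/v\le w\le2r^{1/3}/v$, this is at most $Cr^{2/3}$. ∎

### A.7 Proof of Proposition 6

We show that the right side in Lemma 10 is at most $CD$. This suffices, because $w\ge1/(8v\ell_0)$ implies $D/N\le8r\ell_0$.

If $w=1$, then $\Lambda_z=\lambda_z=N\rho_t(z)$, and the claim follows from (7). Otherwise $w\le1/(4v\ell_0)$ and $N\le e^{\ell_0}$.

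**The truncation bias.** Without truncation, an episode of round $s=t_0+k$ contributes to $N_z$ with conditional mean $(k+1)\rho_s(z)-k\rho_{s-1}(z)$. Summed over the window, these means telescope to $N\rho_t(z)$, even for an adaptive schedule.

Let $U=\ln(p_{s-1}/p_s)$. Truncation changes a weight only if $k|e^U-1|>1$, which forces $|U|>\ln(1+1/w)\ge1/(2w)$. The change is at most $w(e^{|U|}-1)\le e^{w|U|}$. By Lemma 8(b), its conditional mean is at most

$$\mathbb E\big[e^{w|U|}\mathbf 1\{|U|>\tfrac1{2w}\}\big]\le3\exp\Big(-\frac{1/(2v)-w}{2w}\Big)\le5e^{-\ell_0}.$$

Therefore $\sum_z|\Lambda_z-N\rho_t(z)|\le5$. By (7), $\sum_z\mathrm{kl}(N\rho_t(z),\Lambda_z+1)\le2D+50$.

**The remaining term.** Put $U'=\ln(p_t/p_{t_0})$. The function $\mathrm{ex}$ is homogeneous and subadditive, so

$$\sum_z\mathrm{ex}(N\rho_t(z),\lambda_z)\le N\big[p_t(|U'|>\ln4)+p_{t_0}(|U'|>\ln4)\big].$$

Lemma 8(b) with $\delta'=w\delta$ bounds each probability by $3e^{-(\ln4)/(2wv)}\le3e^{-\ell_0}$. The sum is thus at most 6. Since $\mathrm{ex}$ is 4-Lipschitz in its first argument, $\sum_z\mathrm{ex}(\Lambda_z,\lambda_z)\le26$. ∎

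### A.8 Proof of Proposition 7

Parametrize policies by logits $\theta\in\mathbb R^d$, with $\pi_i(a\mid o)\propto e^{\theta_{i,o,a}}$. The known vectors $\theta_t$ of log-probabilities satisfy $\|\theta_t-\theta_{t-1}\|_\infty\le\delta$. Put

$$\eta=e^{-\ell_0},\qquad F_z(\theta)=\ln(\rho_\theta(z)+\eta).$$

Note that $D\eta\le r\le1$.

**Lemma 11.** *There is an absolute constant $C_1\ge1$ such that, with $\kappa=C_1\ell_0\sqrt{nH}$,*

$$\|\nabla F_z(\theta)\|_1\le\kappa,\qquad\|\nabla F_z(\theta)-\nabla F_z(\theta')\|_1\le\kappa^2\|\theta-\theta'\|_\infty.$$

*Proof.* Let $\|u\|_\infty,\|u'\|_\infty\le1$. The derivative of $\ln p_\theta$ in direction $u$ is $\Gamma_u$. Its derivative in direction $u'$ is minus a sum of $nL$ covariances, each of absolute value at most 1. The geometric tail of $L$ justifies differentiation under the expectation. Hence

$$|\partial_u\rho_\theta(z)|\le\mathbb E\big[\mathbf 1_{Z=z}|\Gamma_u|\big],\qquad|\partial_u\partial_{u'}\rho_\theta(z)|\le\mathbb E\big[\mathbf 1_{Z=z}(\Gamma_u^2+\Gamma_{u'}^2+nL)\big].$$

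Suppose $X\ge0$ and $\mathbb Ee^X\le4$. For $j=1,2$, splitting at $X=2\ell_0$ gives

$$\mathbb E[\mathbf 1_{Z=z}X^j]\le(2\ell_0)^j\rho_\theta(z)+\eta\,\mathbb E[X^je^{X/2}]\le C\ell_0^j(\rho_\theta(z)+\eta).$$

Apply this to the variables of Lemma 8(a). We obtain $|\partial_uF_z|\le C\ell_0\sqrt{nH}$ and $|\partial_u\partial_{u'}F_z|\le C\ell_0^2nH$. Duality between $\ell_1$ and $\ell_\infty$ finishes the proof. ∎

If $r\ell^2$ exceeds a small absolute constant, the claimed bound is at least a constant, and Proposition 5 suffices. Otherwise put

$$J=\lceil(r\ell^2)^{-1/4}\rceil,\qquad b=\Big\lfloor\frac1{\kappa\delta J}\Big\rfloor,\qquad w=Jb.$$

Since $\kappa\delta J\le2C_1(r\ell^2)^{3/4}\le1$, we have $b\ge1$ and $1/2\le\kappa\delta w\le1$. In particular $w\le T$.

Divide $(T,2T]$ into segments of $w$ rounds. Pad the last segment with rounds in which the policy is frozen, which at most doubles the number of rounds. The learner restarts in each segment, so it suffices to treat one. Divide that segment into $J$ blocks of $b$ rounds, and let $t_j$ be the first round of block $j$.

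**Step 1: a finite class of experts.** A *step* is a sequence of $J$ vectors that is zero before some index and, from that index on, equals a fixed coordinate vector times $\pm2\kappa$. There are at most $2dJ$ steps.

For each $z$, an expert specifies two objects:

- a sequence $(\hat g_j)_{j\le J}$ that is an average of $J$ steps;
- intercepts $a_1,\dots,a_J$, each a multiple of $J^{-2}$ in $[-\ell_0-1,2]$.

In round $t$ of block $j$, expert $E$ predicts

$$\rho^E_t(z)\propto e^{\hat F_{z,t}},\qquad\hat F_{z,t}=a_j+\langle\hat g_j,\theta_t-\theta_{t_j}\rangle.$$

This uses only the policies up to round $t$. Since $J\le2/v$, the class $\mathcal E$ of experts satisfies $\ln|\mathcal E|\le CDJ\ell$.

**Step 2: some expert is accurate.** Fix the realized schedule and a pair $z$. Let $g_j=\nabla F_z(\theta_{t_j})$ and $g_0=0$. Lemma 11 gives $\sum_j\|g_j-g_{j-1}\|_1\le2\kappa$. Hence $(g_j)$ is a convex combination of steps.

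For $t$ in block $j$ we have $\|\theta_t-\theta_{t_j}\|_\infty\le1/(\kappa J)$. Every step therefore has inner product at most $2/J$ in absolute value with this displacement. Draw $J$ steps independently from the convex combination and average them. By the variance of an average, some outcome satisfies

$$\frac1w\sum_j\sum_{t\in\text{block }j}\langle\hat g_j-g_j,\theta_t-\theta_{t_j}\rangle^2\le\frac4{J^3}.$$

Choose $a_j$ within $J^{-2}$ of $F_z(\theta_{t_j})$. By Lemma 11, the Taylor remainder within a block is at most $J^{-2}/2$. Consequently

$$|\hat F_{z,t}-F_z(\theta_t)|\le5,\qquad\frac1w\sum_t\big(\hat F_{z,t}-F_z(\theta_t)\big)^2\le\frac C{J^3}.\tag{8}$$

Making these choices for every $z$ defines an expert $E$.

Fix $t$, and write $\hat f_z=e^{\hat F_{z,t}}$ and $\hat f=\sum_z\hat f_z$. By (8), $\hat f\le2e^5$. Expanding the $\chi^2$ divergence gives

$$\chi^2(\rho_t\|\rho^E_t)=\hat f\sum_z\frac{(\rho_t(z)-\hat f_z)^2}{\hat f_z}-(\hat f-1)^2\le C\sum_ze^{F_z(\theta_t)}\big(\hat F_{z,t}-F_z(\theta_t)\big)^2+CD\eta.$$

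Because $\kappa\delta w\le1$, we have $F_z(\theta_t)\le F_z(\theta_{t_1})+1$ throughout the segment. Also $\sum_ze^{F_z(\theta_{t_1})}\le2$. Thus (8) shows that, for every realized schedule,

$$\min_{E\in\mathcal E}\frac1w\sum_t\chi^2(\rho_t\|\rho_t^E)\le C(J^{-3}+r).\tag{9}$$

**Step 3: mixing the experts.** Order the $wB$ episodes of the segment. Let $Z_i$ be the last pair of episode $i$, and let $t(i)$ be its round. Let $\hat\rho_i$ be the Bayesian predictive law of $Z_i$ under the uniform prior on $\mathcal E$. For every expert $E$,

$$\prod_i\hat\rho_i(Z_i)\ge\frac1{|\mathcal E|}\prod_i\rho^E_{t(i)}(Z_i).$$

The minimizer in (9) may depend on the data. To handle this, define

$$M_E=\prod_i\frac{\rho_{t(i)}(Z_i)/\rho^E_{t(i)}(Z_i)}{1+\chi^2(\rho_{t(i)}\|\rho^E_{t(i)})}.$$

Each factor has conditional mean 1, so $\mathbb EM_E=1$. For every outcome,

$$\sum_i\ln\frac{\rho_{t(i)}(Z_i)}{\hat\rho_i(Z_i)}\le\ln|\mathcal E|+\ln\sum_EM_E+B\min_E\sum_t\chi^2(\rho_t\|\rho^E_t).$$

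Taking expectations, and using Jensen's inequality and (9), we get

$$\mathbb E\sum_i\mathrm{KL}(\rho_{t(i)}\|\hat\rho_i)\le2\ln|\mathcal E|+CwB(J^{-3}+r).$$

The learner averages the $B$ laws $\hat\rho_i$ of round $t$, and outputs as $q_t$ the resulting conditional law of $y$ given $x$. By convexity and the chain rule, $G(\Pi_t,q_t)$ is at most the average of the corresponding $B$ divergences.

Since $1/w\le2C_1v\ell_0$, the expected average gap in the segment is at most

$$C\Big(\frac{DJ\ell}{wB}+J^{-3}+r\Big)\le C\big(Jr\ell^2+J^{-3}\big)\le C(r\ell^2)^{3/4}.\qquad∎$$
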